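# Smoothing high-dimensional regressions in unknown order: the statistical and computational price of learning the weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Smoothed Lasso pools $N$ sparse regressions, using weights that come from a known time order or pseudo-distance. We determine the cost of learning the weights from the data. The data-sets share an $n\times p$ standard Gaussian design and have $s$-sparse coefficients and Gaussian noise of known level, with $n\gtrsim s\log p$ and $p\ge\max(n,N)$. Nothing is assumed about how they are related. The benchmark for a data-set is the best risk bound that smoothing can deliver to all members of a group containing it. With known weights, its variance term corresponds to $s\log p$ parameters. Up to a factor $\log^2p$, an exhaustive search attains the benchmark with $s+N$ parameters, provided the coefficients are polynomially bounded. A polynomial-time procedure attains it with $s+N+\sqrt N\min(s,\sqrt n)$ parameters. No estimator can lower the first number by more than a constant factor. Under the bipartite planted clique conjecture, and for polynomially related parameters, no polynomial-time estimator can lower the second by a power of $n$.

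## 1. Introduction

Meier and Bühlmann [19] showed that a time-course of sparse linear models can be estimated at a faster rate by applying the Lasso [22] to a weighted average of the responses. Later theory for smoothly varying coefficients also takes the time index as given [16, 3]. The discussion in [19] suggests going further: the data-sets may be heterogeneous, with a pseudo-distance between them that is learned from the data. This leaves open whether the gain from smoothing survives when we do not know what to smooth over.

The difficulty is that smoothing pays off between data-sets whose coefficients differ by less than the error of a single fit. Such differences cannot be read off from separate fits. Moreover, the useful data-sets may be a small minority.

Several partial answers are known. Transfer learning methods identify the informative data-sets under ranking or separation conditions [17, 21]. Multi-task methods adapt to clusters or to low rank when few tasks are outliers [12], and joint variable and rank selection controls the error summed over tasks with a common support [6]. Closest in aim is [2], where convex weights for averaging many mean vectors are learned. That work does not use sparsity, and it pays a term of the order of the square root of the dimension. Here this term would be $\sigma^2/\sqrt n$, which is no smaller than $\sigma^2s/n$ when $s\le\sqrt n$. Unknown orderings are studied under shape constraints in [14], and computational barriers for sparse clustering in [13].

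We answer the question for a common Gaussian design. Our bounds hold for each data-set individually. They allow signed weights, active sets that change between data-sets, and any number of unrelated data-sets. The price of learning is described by one number $\Lambda$, the effective number of parameters in the variance term:

| Weights | $\Lambda$, up to logarithmic factors |
|---|---|
| known | $s$ |
| learned, unlimited computation | $s+N$ |
| learned, polynomial time | $s+N+\sqrt N\min(s,\sqrt n)$ |

The second line is optimal, and so is the third, up to arbitrarily small powers of $n$, under the conjecture and parameter conditions of Section 4. For example, if $N\le s\le\sqrt n$, learning the weights is statistically free up to logarithms, but polynomial time inflates the variance term by $\sqrt N$. If $s\ge\sqrt{nN}$, it is free in polynomial time as well.

The main device is a peeling procedure. It repeatedly discards the data-set whose reconstruction from the current collection needs the largest weights. It is related to filtering in list-decodable estimation [7, 11, 10] and to reweighting by leverage scores [8]. Producing a list of candidates and selecting from it with a few observations appears for batches of regression data in [9]. Our screening step is a clipped version of diagonal thresholding [15]. The hardness proof follows the approach of [1] and uses reduction devices from [18, 5].

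Section 2 defines the benchmark, Section 3 gives the two estimators and Section 4 the lower bounds. Section 5 discusses the scope of the results. The Appendix holds the conditions and the proofs.

## 2. Smoothing with Given Weights

### *2.1. Definition*

We observe
$$y_r=X\beta_r+\varepsilon_r,\qquad r=1,\dots,N,$$
where $X$ is $n\times p$ with independent $\mathcal N(0,1)$ entries, the errors are independent $\mathcal N(0,\sigma^2I_n)$, and every $\beta_r$ has at most $s$ nonzero entries. Let $Y$ and $B$ have columns $y_r$ and $\beta_r$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $L=\log p$.

For weights $w\in\mathbb R^N$, the Smoothed Lasso is the Lasso with response $Yw$. With a suitable penalty, its squared error for $\beta_r$ is at most of order
$$\|Bw-\beta_r\|^2+\frac{\sigma^2sL}{n}\|w\|^2,$$
by Lemma A.1. Let $\mathcal W(A)$ be the set of weights that are supported on $A\subset\{1,\dots,N\}$ and sum to one. For $\Lambda>0$ define
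$$\Omega_r(\Lambda)=\min_{A\ni r}\ \max_{q\in A}\ \min_{w\in\mathcal W(A)}\Big\{\|Bw-\beta_q\|^2+\frac{\sigma^2\Lambda}{n}\|w\|^2\Big\}.\tag{2.1}$$
Thus an oracle who knows $B$ picks a group $A$ and smooths each member optimally within the group. It is judged by the worst member, and it achieves $\Omega_r(sL)$. Every pseudo-distance, kernel and local bandwidth on $A$ is available to it.

**Remark 2.1.** *Some requirement on the other members of $A$ is necessary. Take $N=2s+1$, with $s$ coefficient vectors equal to zero and $s$ equal to huge multiples of the first $s$ unit vectors. Any bounded $\beta_r$ on these coordinates is then reproduced exactly with $\|w\|^2\le2/s$. Yet the other data-sets carry no information about $\beta_r$, so an error of order $\sigma^2s/n$ is unavoidable.*

### *2.2. Neighbourhoods and Time-Courses*

**Proposition 2.1.**

*(a) If $m$ of the vectors $\beta_q$, including $\beta_r$, lie within distance $\rho$ of $\beta_r$, then*
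$$\Omega_r(\Lambda)\le4\rho^2+\frac{\sigma^2\Lambda}{nm}.$$

*(b) Let $\beta_r=\beta(\pi(r)/N)$ for a permutation $\pi$, where $\beta:[0,1]\to\mathbb R^p$ is twice continuously differentiable, $|\beta_j''|\le M$ for all $j$, and $\beta(t)$ is $s$-sparse for all $t$. Then, for $1\le m\le N$,*
$$\Omega_r(\Lambda)\le sM^2\Big(\frac mN\Big)^4+\frac{4\sigma^2\Lambda}{nm}.$$

See Appendix A.2 for the proof. In (b), variables may enter and leave the active set. For fixed $M$ and $\sigma$, and for $\Lambda\lesssim snN$, optimizing over $m$ gives
$$\Omega_r(\Lambda)\lesssim s\Big(\frac{\Lambda}{snN}\Big)^{4/5}.\tag{2.2}$$
With $\Lambda=sL$, this is the rate found in [19] for orthogonal designs.

## 3. Smoothing with Learned Weights

Put
$$\Lambda_{\rm stat}=s+N,\qquad\Lambda_{\rm comp}=s+N+\sqrt N\min(s,\sqrt n).$$

### *3.1. Definition*

Split the observations into four blocks of equal size. We need three independent copies of the responses in the third block, which a standard randomization provides. If $\Xi^1,\dots,\Xi^J$ are independent matrices of $\mathcal N(0,\sigma^2)$ entries with average $\bar\Xi$, then
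$$Y+\sqrt J\,(\Xi^i-\bar\Xi),\qquad i=1,\dots,J,\tag{3.1}$$
are independent given $X$ and have noise variance $J\sigma^2$. We take $J=3$, call the copies $Y,Y',Y''$, and add noise to the other blocks to equalize the variances.

These operations change $n$ and $\sigma^2$, and hence (2.1), by constant factors. In defining and analysing the estimators we therefore use *normalized units*: each block has $n$ rows, the design entries have variance $1/n$, and the noise has variance one. The variance term in (2.1) becomes $\Lambda\|w\|^2$. Below, $C_1,\dots,C_6$ are sufficiently large absolute constants, chosen in this order.

**Step 1 (separate fits).** On block 1, let $\tilde\beta_q$ minimize $\|y_q-Xb\|^2+2C_1\sqrt L\,\|b\|_1$.

**Step 2 (screening).** If $s>\sqrt n$ or $n<C_4s\sqrt NL^2$, put $S=\{1,\dots,p\}$. Otherwise use block 2, whose design has columns $x_j$, and put
$$z_{qj}=\|x_j\|\tilde\beta_{qj}+\frac{x_j^T(y_q-X\tilde\beta_q)}{\|x_j\|},\qquad S=\Big\{j:\sum_q\big(\min(z_{qj}^2,4t^2)-1\big)\ge\tau\Big\},$$
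where $t^2=C_2L$ and $\tau=C_3\sqrt NL^{3/2}$.

**Step 3 (peeling).** On block 3, let $P$ project onto the span of the columns $X_S$, and let $\lambda=C_5L^2\Lambda_{\rm comp}$. For a set $T$ of data-sets put
$$\hat H_T=Y_T^TPY_T-\operatorname{rank}(P)\,I.$$
Let $K_T$ be the inverse of $\hat H_T$ on the eigenspaces with eigenvalue at least $\lambda$, and zero on the others. The learned weights are
$$\hat w^q(T)=K_TY_T^TPy_q',\qquad q\in T,\tag{3.2}$$
extended by zero outside $T$. Start with $T=\{1,\dots,N\}$ and repeatedly delete the $q$ with the largest $\|\hat w^q(T)\|$, breaking ties by index. This produces a chain of $N$ nonempty sets.

**Step 4 (smoothing).** For each $T\ni r$ in the chain and each $\gamma=2^i$ with $|i|\le C_6L$, minimize
$$\|Y''\hat w^r(T)-Xb\|^2+2\gamma\|b\|_1$$
over $b$ supported on $S$.

**Step 5 (validation).** Among these fits and $\tilde\beta_r$, let $\hat\beta_r$ minimize $\|y_r-Xb\|^2$ on block 4.

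### *3.2. Polynomial Time*

**Theorem 3.1.** *Assume (RC1)–(RC3) of Appendix A.1. The estimator above is computable in polynomial time, and with probability at least $1-1/p$,*
$$\|\hat\beta_r-\beta_r\|^2\le CL^2\,\Omega_r(\Lambda_{\rm comp})\qquad\text{for all }r,$$
*where $C$ is an absolute constant.*

The proof is in Appendix A.2. It rests on the following observation. If $K_T$ has rank $k$, some data-set has weights of squared norm at least $k/(4N)$. Members of a good group have smaller weights unless $k$ is already small. So by the time peeling first touches the group, only a low-dimensional family of weights remains to be learned.

**Remark 3.1.** *Because the separate fit is a candidate, the error is also at most $C\sigma^2sL/n$. Together with Proposition 2.1(a), the theorem gives a transfer learning bound in which the informative set, its size and its radius are unknown. No separation from the other data-sets is required.*

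### *3.3. Unlimited Computation*

The term $\sqrt N\min(s,\sqrt n)$ disappears if the projection in (3.2) is found by searching over all sparse directions.

**Theorem 3.2.** *Assume (RC1)–(RC4). There is an estimator $\check\beta$ such that, with probability at least $1-1/p$,*
$$\|\check\beta_r-\beta_r\|^2\le CL^2\,\Omega_r(\Lambda_{\rm stat})\qquad\text{for all }r.$$

The estimator is constructed in Appendix A.2.

**Remark 3.2.** *Consider the time-course of Proposition 2.1(b) with $\pi$ unknown, and ignore logarithms. By (2.2), $\check\beta$ attains the known-order rate $s(nN)^{-4/5}$ if $N\le s$, and so does $\hat\beta$ if $s\ge\sqrt{nN}$. This beats the separate fits once $N\gg n^{1/4}$, as in [19]. For $\sqrt N\le s\le\sqrt n$, the bound for $\hat\beta$ is $s(n\sqrt N)^{-4/5}$, which beats them once $N\gg n^{1/2}$.*

## 4. Lower Bounds

Suppose that an estimator $\bar\beta$ satisfies, for some $D,\Lambda>0$,
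$$\mathbb P\big(\|\bar\beta_r-\beta_r\|^2\le D\,\Omega_r(\Lambda)\big)\ge\tfrac12\tag{4.1}$$
for all $r$ and all $B$ obeying (RC3) and (RC4).

**Theorem 4.1.** *Under (RC1) and (RC2), property (4.1) implies $D\Lambda\ge c\Lambda_{\rm stat}$ for an absolute constant $c>0$.*

For polynomial time we use the bipartite planted clique conjecture of [4]. As usual in such reductions, algorithms may be randomized and may use real arithmetic and Gaussian samples.

**(BPC)** *Let $n$ and $N_0$ be polynomially related, $k_1=o(\sqrt{N_0})$ and $k_2=o(\sqrt n)$. Consider an $n\times N_0$ matrix of independent Bernoulli$(1/2)$ entries, and the same matrix with a uniformly chosen $k_2\times k_1$ submatrix set to one. No polynomial-time test distinguishes the two with both error probabilities tending to zero.*

**Theorem 4.2.** *Assume (BPC), (RC1) and (RC2). Fix $\epsilon>0$ and $0<\nu<1/2$, and let $n\to\infty$ with*
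$$\min(s,N)\ge n^\nu,\qquad p\le n^{1/\nu},\qquad\sqrt N\le m\le N^{1-\nu}.$$
*No polynomial-time estimator has the following property for all large $n$: whenever (RC3) and (RC4) hold and at least $m$ of the vectors $\beta_q$ equal $\beta_r$,*
$$\mathbb P\Big(\|\bar\beta_r-\beta_r\|^2\le n^{-\epsilon}\,\frac{\sigma^2\sqrt N\min(s,\sqrt n)}{nm}\Big)\ge\tfrac12.$$

Both theorems are proved in Appendix A.2. In the configurations of Theorem 4.2 we have $\Omega_r(\Lambda)\le\sigma^2\Lambda/(nm)$. So under its assumptions, the two theorems together show that no polynomial-time estimator satisfies (4.1) with $D\Lambda\le n^{-\epsilon}\Lambda_{\rm comp}$ for all large $n$. The computational barrier is present even when the useful data-sets have identical coefficients.

## 5. Discussion

For a common Gaussian design, the weights of the Smoothed Lasso can be learned without assumptions on how the data-sets are related. Up to logarithms, the bias term is unaffected and the whole cost falls on the variance term. This cost has a statistical part, $N$, and a computational part, $\sqrt N\min(s,\sqrt n)$. The computational part dominates when
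$$\max(1,s^2/n)\ll N\ll\min(s^2,n).$$

The lower bounds concern the oracle inequality over all configurations. A narrower class may allow better rates, and the rates in Remark 3.2 are upper bounds only. We have not tried to optimize the factor $\log^2p$. The screening argument uses independent covariates, the peeling argument uses the common design, and (3.1) needs the noise level. Correlated covariates, designs that differ between data-sets and unknown $\sigma$ are not covered.

## Appendix A: Proofs

### *A.1. Regularity Conditions*

(RC1) **Design and errors.** The entries of $X$ are i.i.d. $\mathcal N(0,1)$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $X$. The value of $\sigma$ is known.

(RC2) **Dimensions.** $p\ge\max(n,N,3)$ and $n\ge C_0s\log p$, for a sufficiently large absolute constant $C_0$.

(RC3) **Sparsity.** $B$ is deterministic, and each column has at most $s$ nonzero entries, for a known $s\ge1$.

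(RC4) **Polynomial range.** $\|\beta_r\|\le\sigma p$ for all $r$.

### *A.2. Proofs*

The letters $C,c$ denote absolute constants that may change from line to line. "With high probability" (w.h.p.) means with failure probability at most $Cp^{-10}$. Each theorem uses $O(p^3)$ such statements.

We use standard Gaussian tail bounds [23]. In particular, the singular values of a $d\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt d$, with probability at least $1-2e^{-u^2/2}$. Also, a centered Gaussian vector $Z$ in a Hilbert space satisfies $\|Z\|^2\le CL\,\mathbb E\|Z\|^2$ w.h.p.

**Proof of Proposition 2.1**

For (a), use equal weights on the $m$ vectors, whose diameter is at most $2\rho$.

For (b), Rolle's theorem gives $\beta_j''=0$ at every non-isolated zero of $\beta_j$. Isolated zeros are countable, so $\|\beta''(t)\|\le M\sqrt s$ almost everywhere. The case $m=1$ is trivial. Otherwise let $A$ consist of $m$ consecutive time-points, including that of $r$. The weights of the least squares line at any point of $A$ reproduce linear functions. They satisfy $\|w\|^2\le4/m$, and hence $\|w\|_1\le2$. Taylor's formula bounds the bias by $M\sqrt s\,(m/N)^2$. □

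From here to the end of the proof of Theorem 3.2 we use normalized units. By [20, Theorem 1], with probability at least $1-Ce^{-cn}$ the design of a block satisfies
$$\|Xv\|\ge\tfrac14\|v\|-9\sqrt{L/n}\,\|v\|_1\qquad\text{for all }v.\tag{A.1}$$

**Lemma A.1.** *Assume (A.1) and (RC2). Let $\beta$ be $s$-sparse with support in $S$. Let $y=X\beta+f+\xi$, where $\|f\|\le\gamma\sqrt s$ and $\|X_S^T\xi\|_\infty\le\gamma/2$. Any minimizer $b$ of $\|y-Xb\|^2+2\gamma\|b\|_1$ over vectors supported on $S$ satisfies $\|b-\beta\|\le C\gamma\sqrt s$.*

*Proof.* Put $\delta=b-\beta$. Comparing the criterion at $b$ and $\beta$ gives
$$\tfrac12\|X\delta\|^2+\gamma\|\delta\|_1\le2\gamma^2s+4\gamma\sqrt s\,\|\delta\|.$$
With $u=\|\delta\|/(\gamma\sqrt s)$, (A.1) yields
$$u/4\le\sqrt{4+8u}+9\sqrt{sL/n}\,(2+4u).$$
By (RC2), $u\le C$. □

In particular, $\|\tilde\beta_q-\beta_q\|^2\le CsL$ w.h.p.

**Lemma A.2.** *Let $b_i$ be finitely many candidates with complexities $\pi_i\in[L,cn]$, all independent of block 4, such that $\sum_ie^{-\pi_i}\le1$. W.h.p., the minimizer of $\|y_r-Xb_i\|^2+100\pi_i$ on block 4 has squared error at most*
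$$C\min_i\big(\|b_i-\beta_r\|^2+\pi_i\big).$$

*Proof.* Let $a_i=\|X(b_i-\beta_r)\|$. Except with probability $Ce^{-11\pi_i}$, the number $a_i$ is within a factor two of $\|b_i-\beta_r\|$, and $|\varepsilon_r^TX(b_i-\beta_r)|\le5\sqrt{\pi_i}\,a_i$. These failure probabilities sum to at most $Cp^{-10}$. On the remaining event, the criterion minus $\|\varepsilon_r\|^2$ lies between $a_i^2/2+50\pi_i$ and $3a_i^2/2+150\pi_i$. □

Now fix $r$, and let $\Lambda$ be $\Lambda_{\rm comp}$ or $\Lambda_{\rm stat}$. Let $A$ and $w^q$, $q\in A$, attain (2.1), and put $m=\Lambda/\Omega_r(\Lambda)$. Taking $A=\{r\}$ shows that $m\ge1$. Since weights sum to one, $m\le N$. By definition,
$$\|w^q\|^2\le\frac1m,\qquad\|\beta_q-Bw^q\|^2\le\frac\Lambda m\qquad(q\in A).\tag{A.2}$$
In both theorems we must bound the squared error by $CL^2\Lambda/m$.

**Lemma A.3.** *Let $\Lambda=\Lambda_{\rm comp}$, and suppose that screening is carried out in Step 2. W.h.p., $|S|\le Cs\sqrt N$. If moreover $m\ge C\sqrt{NL}$, then*
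$$R:=\max_{q\in A}\|\beta_{q,S^c}\|\quad\text{satisfies}\quad R^2\le CL^{3/2}\Lambda/m.$$

*Proof.* We have $z_{qj}=\mu_{qj}+\xi_{qj}$, where
$$\mu_{qj}=\|x_j\|(\beta_{qj}+\eta_{qj}),\qquad\eta_{qj}=\frac{x_j^TX_{-j}(\beta_q-\tilde\beta_q)_{-j}}{\|x_j\|^2}.$$
Given the design and block 1, the $\xi_{qj}$ are standard normal and independent over $q$. W.h.p. $1/2\le\|x_j\|^2\le2$ for all $j$. Given $x_j$ and block 1, $\eta_{qj}$ is centered normal with variance at most $CsL/n$. Hence w.h.p. $\eta_{qj}^2\le CsL^2/n\le N^{-1/2}$ for all $q,j$.

For standard normal $\xi$,
$$\min(\mu^2,t^2)-p^{-10}\le\mathbb E\min((\mu+\xi)^2,4t^2)-1\le\min(\mu^2,4t^2).$$
The upper bound is immediate. The lower bound holds for $|\mu|\le t$ because clipping then requires $|\xi|>t$. It extends to larger $|\mu|$ by monotonicity.

By Hoeffding's inequality, w.h.p. every screening statistic is within $\tau/2$ of its conditional mean. So $M_j=\sum_q\min(\beta_{qj}^2,t^2)$ satisfies
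$$M_j\ge c\tau\quad(j\in S),\qquad M_j\le C\tau\quad(j\notin S).$$
Since $\sum_jM_j\le Nst^2$, the bound on $|S|$ follows.

Let $q$ attain $R$, and put $v=\beta_{q,S^c}$. By (A.2),
$$R^2\le m^{-1/2}\|B_A^Tv\|+R\sqrt{\Lambda/m}.$$
Write $B_{S^c,A}=B_1+B_2$, where $B_1$ keeps the entries of absolute value at most $t$. Every row of $B_1$ has squared norm at most $C\tau$, so
$$\|B_1^Tv\|\le\|v\|_1\sqrt{C\tau}\le R\sqrt{Cs\tau}.$$
Every row of $B_2$ has at most $C\tau/t^2$ nonzero entries, and every column has norm at most $R$. Applying Cauchy–Schwarz to each column gives $\|B_2^Tv\|^2\le R^4C\tau/t^2$. Thus
$$R\le\sqrt{Cs\tau/m}+R\sqrt{C\tau/(t^2m)}+\sqrt{\Lambda/m}.$$
The middle term is at most $R/2$ by the assumption on $m$. Finally, $s\sqrt N\le\Lambda$ because $s\le\sqrt n$. □

The next lemma is the central step. It allows the projection in (3.2) to depend on $T$, which we need for Theorem 3.2.

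**Lemma A.4.** *Let $Y=\Theta+G$ and $Y'=\Theta+G'$, where $\Theta$ is fixed with columns $\theta_q$, and $G,G'$ are independent standard Gaussian matrices. Run Step 3 with fixed projections $P_T$ of rank $d_T\le d$, and with*
$$\lambda\ge C_*\big(NL+\sqrt{dNL}\big)\tag{A.3}$$
*for a large absolute constant $C_*$. Suppose that each $q\in A$ has a fixed vector $w^q$ supported on $A$ with*
$$\|w^q\|^2\le1/m,\qquad\|\theta_q-\Theta w^q\|^2\le\lambda/m.$$
*Let $T$ be the last set of the chain that contains $A$. Then w.h.p.:*

*(a) $P_T\Theta_T$ has at most $CN/m$ singular values above $2\sqrt\lambda$;*

*(b) for all $q\in A$, $\|\hat w^q(T)\|^2\le C/m$ and $\|P_T(\Theta\hat w^q(T)-\theta_q)\|^2\le C\lambda/m$.*

*Proof.* First consider an arbitrary fixed $T\supset A$. Restrict all matrices to the columns in $T$, project them by $P_T$, and keep the names $\Theta,G,G',Y,Y'$. Let $Q$ project onto the column space of $\Theta$, which has dimension at most $N$. Put $e_q=\theta_q-\Theta w^q$ and $\eta=1/32$.

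By the Gaussian bounds and (A.3), except with probability $2^{-N}p^{-10}$,
$$\begin{gathered}\|QG\|,\ \|QG'\|\le\eta\sqrt\lambda,\qquad\|G^TG-d_TI\|,\ \|G^TG'\|\le\eta\lambda,\\ \|G^Te_q\|\le\eta\sqrt\lambda\,\|e_q\|\quad(q\in A).\end{gathered}\tag{A.4}$$
Indeed, the first two norms are $O(\sqrt{N+L})$, the next two are $O(\sqrt{d(N+L)}+N+L)$, and the last is $O(\sqrt{N+L}\,\|e_q\|)$. So w.h.p. (A.4) holds for all $T\supset A$ at once.

*A comparison of norms.* Put $|v|^2=\|\Theta v\|^2+\lambda\|v\|^2$. The dual norm satisfies
$$|\Theta^Tx|_*\le\|Qx\|,\qquad|h|_*\le\|h\|/\sqrt\lambda.$$
By (A.4), the difference between $v^T\hat Hv$ and $\|\Theta v\|^2$ is at most $2\eta|v|^2$ in absolute value. Hence
$$|v|^2\le2v^T(\hat H+\lambda I)v.\tag{A.5}$$
Let $\Pi=K\hat H$ be the projection onto the retained eigenspaces, and let $k$ be its rank. Since $(x+\lambda)/x^2\le4/(x+\lambda)$ for $x\ge\lambda$, (A.5) gives
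$$|Kh|\le4|h|_*,\qquad|(I-\Pi)v|\le2\sqrt\lambda\,\|v\|.\tag{A.6}$$
In particular, $\Theta$ has at most $k$ singular values above $2\sqrt\lambda$.

Write $Y^T\Theta=\hat H+\Delta$, where $\Delta=-\Theta^TG-(G^TG-d_TI)$. By (A.4),
$$|\Delta v|_*\le2\eta\sqrt\lambda\,\|v\|,\qquad|Y^TG'v|_*\le2\eta\sqrt\lambda\,\|v\|.\tag{A.7}$$

*Some data-set has large weights.* The matrix with columns $\hat w^q$ is
$$KY^TY'=\Pi+K(\Delta+Y^TG').$$
By (A.6) and (A.7), the second term has operator norm at most $16\eta=1/2$. The matrix therefore has at least $k$ singular values of size at least $1/2$, and
$$\max_{q\in T}\|\hat w^q\|\ge\tfrac12\sqrt{k/N}.\tag{A.8}$$

*Members of $A$ have small weights.* For $q\in A$ we have $y_q'=\Theta w^q+e_q+g_q'$. Hence
$$\hat w^q=\Pi w^q+a_q+b_q,\qquad a_q=K(\Delta w^q+Y^Te_q),\qquad b_q=KY^Tg_q'.\tag{A.9}$$
By (A.4), (A.6) and (A.7), $|a_q|\le5\sqrt{\lambda/m}$. Given $Y$, the vector $b_q$ is centered Gaussian. Let $x_i$ be the retained eigenvalues. Since $Y^TY=\hat H+d_TI$, (A.5) gives
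$$\mathbb E\big(|b_q|^2\mid Y\big)\le2\sum_{i=1}^k\frac{(x_i+\lambda)(x_i+d)}{x_i^2}\le4k\Big(1+\frac d\lambda\Big).$$
Here we used only the parts of (A.4) that involve $G$ alone. By (A.3), except with conditional probability $p^{-12}$,
$$|b_q|^2\le\frac{k\lambda}{16N}.\tag{A.10}$$

The set $T$ in the lemma depends on $G'$, so (A.10) needs a further argument. Consider the auxiliary chain in which only data-sets outside $A$ may be deleted. It is determined by the unprojected matrix $Y$ and the vectors $y_q'$ with $q\notin A$. It is thus independent of $(g_q')_{q\in A}$, and w.h.p. (A.10) holds for all its sets and all $q\in A$. The actual chain agrees with the auxiliary chain until it first deletes a member of $A$. So (A.10) holds at the last set $T$ containing $A$.

*Conclusion.* At this set, (A.9) and (A.10) give
$$\|\hat w^q\|\le\frac6{\sqrt m}+\frac14\sqrt{k/N}\qquad(q\in A).$$
The maximum in (A.8) is attained in $A$, because a member of $A$ is deleted next. Hence $k\le576N/m$. This proves (a) and the first part of (b). The second part follows from (A.6) and
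$$\Theta\hat w^q-\theta_q=-e_q-\Theta(I-\Pi)w^q+\Theta(a_q+b_q).\qquad\square$$

**Proof of Theorem 3.1**

The procedure uses $N$ eigendecompositions and $O(N^2L)$ Lasso fits, so it runs in polynomial time. Lemma A.2 applies to Step 5 with a common complexity $\pi_i=CL$, and $L\le L\Lambda/m$. It is therefore enough to find one candidate with squared error at most $C\lambda/m$.

If screening is carried out and $m<C\sqrt{NL}$, then $sL\le CL^{3/2}\Lambda/m$, and $\tilde\beta_r$ is such a candidate. In all other cases $\|\beta_{r,S^c}\|^2\le C\lambda/m$, either trivially or by Lemma A.3.

We check (A.3) for $d=\operatorname{rank}P$.

- If $s>\sqrt n$, then $\sqrt{dN}\le\sqrt{nN}\le\Lambda$.
- If $s\le\sqrt n$, then $d\le Cs\sqrt NL^2$, by Lemma A.3 or because $n$ itself obeys this bound. So $\sqrt{dN}\le CL\,(s\sqrt N\cdot N)^{1/2}\le CL\Lambda$.

Thus (A.3) holds for large $C_5$.

Put $\Theta=XB$ on block 3. By (A.2), w.h.p. $\|\theta_q-\Theta w^q\|^2\le4\Lambda/m\le\lambda/m$ for all $q\in A$. Condition on $X$ and $S$, apply Lemma A.4, and put $\hat w=\hat w^r(T)$. The fit in Step 4 depends on its response only through
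$$PY''\hat w=X\beta_{r,S}+f+PG''\hat w,\qquad f=P(\Theta\hat w-\theta_r)+PX\beta_{r,S^c},$$
where $G''$ is the noise in $Y''$.

Since $S$ is independent of block 3, w.h.p. $\|X\beta_{r,S^c}\|\le2\|\beta_{r,S^c}\|$. Hence $\|f\|^2\le C\lambda/m$. Since $\hat w$ is independent of $G''$, w.h.p. $\|X_S^TG''\hat w\|_\infty\le C\sqrt{L/m}$. The grid contains a value $\gamma\asymp\sqrt{\lambda/(ms)}$ that meets the conditions of Lemma A.1. The corresponding fit has squared error at most $C\lambda/m$. A union bound over $r$ completes the proof. □

**Proof of Theorem 3.2**

Let $\Lambda=\Lambda_{\rm stat}$ and $\lambda=CL\Lambda$ with $C$ large, and work on block 3. Let $\mathcal U$ be the set of unit vectors of the form $Xv$ with $v$ $2s$-sparse. A union bound over supports shows that w.h.p.
$$\sup_{u\in\mathcal U}\|G''^Tu\|\le C(\sqrt{sL}+\sqrt N)\le\sqrt\lambda.\tag{A.11}$$
By (RC4), w.h.p. also $\|Y''\|\le p^{C'}$ for an absolute constant $C'$.

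*The estimator.* For each $T$, choose $u_1,u_2,\ldots\in\mathcal U$ successively, so that $Y_T''^Tu_i$ has distance at least $6\sqrt\lambda$ from the span of its predecessors. Stop when no further choice is possible. Let $W_T\subset\mathbb R^T$ be the resulting span, and let $h_T\le N$ be its dimension. Then
$$\operatorname{dist}(Y_T''^Tu,W_T)\le6\sqrt\lambda\qquad\text{for all }u\in\mathcal U.\tag{A.12}$$
Let $P_T$ project onto the span of $u_1,\dots,u_{h_T}$, and run Step 3 with these projections.

For each $T$ in the chain, take a $p^{-C'}$-net of the unit ball of $W_T$ with at most $p^{Ch_T}$ points. For each point $w$ of the net, form a candidate by minimizing $\|Y_T''w-Xb\|$ over $s$-sparse $b$. Give it the complexity $CL(1+h_T)$, and discard it if this exceeds $cn$. Add the candidate $\tilde\beta_r$ with complexity $CL$, and select $\check\beta_r$ by Lemma A.2.

*The space of weights is small.* Given $X$ and $Y''$, Lemma A.4 applies with $d=N$. Let $T$ be the set in that lemma, let $h=h_T$, and let $U=(u_1,\dots,u_h)$. By part (a), $\Theta_T^TP_T$ is the sum of a matrix of rank $k\le CN/m$ and a matrix of norm at most $2\sqrt\lambda$. By (A.11), $F=Y_T''^TU$ therefore differs from a matrix of rank at most $k$ by a matrix whose columns have norm at most $3\sqrt\lambda$.

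Suppose that $h>2k$. Then the $h-k$ smallest squared singular values of $F$ have mean at most $9h\lambda/(h-k)\le18\lambda$. The others are at most $p^C$. On the other hand, the construction gives $\det(F^TF)\ge(36\lambda)^h$. Hence
$$(36\lambda)^h\le(18\lambda)^{h-k}p^{Ck},$$
so that $2^h\le p^{Ck}$. In every case, $h\le CLN/m$.

*It contains good weights.* Let $\bar w$ be the projection of $w^r$ onto $W_T$. For $u\in\mathcal U$,
$$u^T(Y_T''\bar w-\theta_r)=u^TY_T''(\bar w-w^r)+u^TG''w^r+u^T(\Theta w^r-\theta_r)\le8\sqrt{\lambda/m},$$
by (A.12), (A.11) and (A.2). Replacing $\bar w$ by its nearest net point $w$ adds at most $1\le\sqrt{\lambda/m}$. The least squares fit $b$ for this $w$ satisfies
$$\|X(b-\beta_r)\|\le2\sup_{u\in\mathcal U}u^T(Y_T''w-\theta_r)\le18\sqrt{\lambda/m}.$$
By (A.1), $\|b-\beta_r\|^2\le C\lambda/m$.

The complexity of $b$ is at most $CL^2N/m$. If $b$ was kept, Lemma A.2 gives the claim. If it was discarded, then $L^2N/m\ge cn\ge csL$, and the candidate $\tilde\beta_r$ gives the claim. □

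We now return to the original units.

**Proof of Theorem 4.1**

We start with a location bound. Suppose that $J$ data-sets share an unknown vector $\beta$, and that the other coefficient vectors are fixed. Let $\beta$ be uniform on $[-a,a]^K\times\{0\}^{p-K}$, with $K\le s$ and $a=\sigma/\sqrt{nJ}$.

Except with probability $e^{-n/2}$, the first $K$ columns of $X$ have operator norm at most $3\sqrt n$. Given such an $X$, the likelihood ratio of any $\beta$ in the cube against zero has second moment at most $e^{9K}$. If the data are generated from zero, independently of $\beta$, a comparison of volumes gives
$$\mathbb P\big(\|\bar\beta_r-\beta\|\le c_1a\sqrt K\big)\le(Cc_1)^K.$$
By Cauchy–Schwarz, the same probability in the true model is at most $(Cc_1e^9)^{K/2}+e^{-n/2}$. This is below $1/2$ for small $c_1$. So for some $\beta$ in the cube, the squared error exceeds $c_1^2\sigma^2K/(nJ)$ with probability greater than $1/2$.

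First take $J=N$ and $K=s$. Here $\Omega_r(\Lambda)\le\sigma^2\Lambda/(nN)$, so (4.1) implies $D\Lambda\ge cs$. This settles the case $N\le2$.

Next take $J=1$ and any $K\le\min(s,(N-1)/2)$, and put $g=\lfloor(N-1)/(2K)\rfloor$. Among the other data-sets, include $g$ copies of each vector $\pm a\sqrt K\,\mathbf e_k$, $k\le K$, where $\mathbf e_k$ is the $k$th unit vector. Let $A$ consist of these data-sets and $r$. Each copy is reproduced by averaging over its $g$ copies. The vector $\beta_r$ is reproduced by the weights
$$\frac1{2Kg}\pm\frac{\beta_{rk}}{2ga\sqrt K},$$
which sum to one and have squared norm at most $1/g$. Thus $\Omega_r(\Lambda)\le8K\sigma^2\Lambda/(nN)$, and (4.1) implies $D\Lambda\ge cN$. □

**Proof of Theorem 4.2**

Suppose that such an estimator exists. Put $\epsilon'=\min(\epsilon,\nu)/10$ and
$$k_1=\lfloor\sqrt N\,n^{-\epsilon'}\rfloor,\qquad k_2=\lfloor\min(s,\sqrt n)\,n^{-\epsilon'}\rfloor.$$
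Let $\ell$ be a power of two with $4m\le k_1\ell<8m$, and put $N_0=\ell\lfloor N/\ell\rfloor\ge N/2$. We construct a test for the $n\times N_0$ problem in (BPC). Steps 1 and 2 adapt the Gaussianization of [18] and the reflection cloning of [5].

*Step 1: Gaussian entries.* Let $a=1/(C\sqrt L)$ with $C$ large, and let $\phi$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(a,1)$ conditioned on $|x|\le1/(2a)$. Then $f_1\le2\phi$, so $f_0=2\phi-f_1$ is a density. Replace each one by a draw from $f_1$ and each zero by a draw from $f_0$.

Unplanted entries become exactly standard normal. Planted entries are within total variation distance $p^{-10}$ of $\mathcal N(a,1)$. So up to a total error $o(1)$, we obtain standard Gaussian noise plus $avu^T$. Here $v$ and $u$ indicate the planted rows and columns, and both vanish under the null hypothesis.

Let $J=\lceil\log n\rceil$. By (3.1) and rescaling, we produce copies $Z^0,\dots,Z^J$ with independent standard noise and mean $a'vu^T$, where $a'=a/\sqrt{J+1}$.

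*Step 2: spreading the signal.* Let $H$ be block diagonal, with orthogonal $\ell\times\ell$ Hadamard blocks whose entries are $\pm\ell^{-1/2}$. For $i\ge1$, replace $Z^i$ by $Z^iH$ and append $N-N_0$ columns of pure noise. The noise remains standard.

Under the alternative, the expected number of planted columns that share their block with another planted column is $O(k_1^2\ell/N)=o(k_1)$. So with probability tending to one, at least $k_1/2$ blocks contain exactly one planted column. All columns in these blocks have mean $\pm a'v/\sqrt\ell$. At least $k_1\ell/4\ge m$ of them have the same sign.

*Step 3: regression data.* For each $i\ge1$, draw a fresh Gaussian design $X$, and let $X_0$ consist of its first $n$ columns. With probability at least $1-e^{-n/2}$, $\|X_0\|\le3\sqrt n$. Map each column $z_q$ to
$$y_q=\frac{\sigma}{3\sqrt n}X_0z_q+\sigma\Big(I-\frac{X_0X_0^T}{9n}\Big)^{1/2}\xi_q,$$
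with independent standard Gaussian vectors $\xi_q$. Given $u$ and $v$, these data follow our model, with $\beta_q$ equal to $\sigma\,\mathbb Ez_q/(3\sqrt n)$ padded by zeros. Conditions (RC3) and (RC4) hold. We thus have $J$ independent samples with the same $B$.

Let $r$ be one of the $m$ data-sets found in Step 2. Then
$$\|\beta_r\|^2=\frac{\sigma^2a'^2k_2}{9n\ell}\ge\frac{c\,\sigma^2k_1k_2}{nmL^2}.$$
Since $2\epsilon'<\epsilon$, the assumed guarantee gives $\|\bar\beta_r-\beta_r\|\le\|\beta_r\|/2$ with probability at least $1/2-o(1)$ in each sample. With probability tending to one, this happens in at least one of the $J$ samples.

*Step 4: the test.* Restrict each of the $JN$ estimates to its first $n$ coordinates and normalize it to a unit vector $\hat v$, chosen arbitrarily if the restriction is zero. Reject the null hypothesis if
$$\|Z^{0T}\hat v\|^2-N_0\ge C\sqrt{NL}$$
for one of these vectors.

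The vectors $\hat v$ are independent of the noise in $Z^0$. Under the null hypothesis each $\|Z^{0T}\hat v\|^2$ is $\chi^2_{N_0}$, so the rejection probability tends to zero. Under the alternative, with probability tending to one, some $\hat v$ satisfies $(\hat v^Tv)^2\ge3k_2/4$. Its statistic has noncentrality at least
$$\tfrac34a'^2k_1k_2\ge c\sqrt N\,n^{\nu-2\epsilon'}/L^2\gg\sqrt{NL},$$
so the rejection probability tends to one. The test runs in polynomial time, which contradicts (BPC). □
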